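\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\newcommand{\optstd}{\textnormal{opt}_{\textnormal{std}}}
\newcommand{\capstd}{\textnormal{opt}_{\textnormal{cap,std}}}
\newcommand{\capbs}{\textnormal{opt}_{\textnormal{cap,bs}}}
\newcommand{\capst}{\textnormal{opt}_{\textnormal{cap,ag,strong}}}
\newcommand{\capwe}{\textnormal{opt}_{\textnormal{cap,ag,weak}}}
\newcommand{\Pst}{\Pi^{\textnormal{strong}}_{k}}
\newcommand{\Pwe}{\Pi^{\textnormal{weak}}_{k,r}}
\newcommand{\cartr}{\textnormal{CART}_r}

\begin{document}

\title{Trading operations for mistakes in online learning with imperfect feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
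We ask how many mistakes a deterministic online learner with imperfect feedback saves when its cap on arithmetic operations is doubled. Suppose that a family with $k$ outputs can be learned with $M$ mistakes under some cap, and that the cap is doubled $\ell$ times. We prove that $\eta$ false labels cost $\Theta(M+\eta+M\eta/(\ell+1))$ mistakes in the worst case. With bandit feedback, for fixed $k\ge 3$ and $\ell\le M$, the worst case is $(k-1)^{M-\ell}$ up to a factor polynomial in $M$. We extend the second result to delayed and agnostic feedback.
\end{abstract}

\section{Introduction}

Artificial intelligence systems are trained and run under limits on computation, some economic and some legal. Prompted by a reporting threshold in a 2023 United States executive order, Geneson, Li, and Tang \cite{glt} introduced a model of online learning in which the number of arithmetic operations per round is capped. They showed that a capped learner can be adapted to unreliable or incomplete feedback with few additional mistakes, provided that the cap is raised by an exponential factor.

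A learner with a limited budget cannot expect such an increase. This leads to the question of this paper: \emph{when the feedback is imperfect, how many mistakes does one doubling of the cap save?} We answer it in the worst case for each of the four kinds of imperfect feedback in \cite{glt}.

\subsection{The mistake-bound model}

In the mistake-bound model \cite{angluin,littlestone}, an adversary hides a member $f$ of a known family $F$ of functions from $X$ to $Y$. In every round, the adversary presents some $x\in X$ and the learner guesses $f(x)$. In the \emph{standard} scenario, the value $f(x)$ is then revealed. In the \emph{bandit} scenario, the learner is only told whether the guess was right. We write $\optstd(F)$ for the best mistake bound in the standard scenario. All learners in this paper are deterministic.

Without caps, bandit feedback is cheap. Long \cite{long}, improving on Auer and Long \cite{auer}, showed that $(1+o(1))(k\ln k)\optstd(F)$ mistakes suffice when $|Y|=k$.

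\subsection{Agnostic learning and learning with delays}

In \emph{agnostic learning with strong reinforcement}, the adversary announces a label after each guess, and the guess is a mistake if it differs from that label. The label must equal $f(x)$ in all but at most $\eta$ rounds, which we call \emph{lies}. The learner knows $\eta$. As in the proofs of \cite[Section 5]{glt}, we count lies by rounds. For two labels, $O(\optstd(F)+\eta)$ mistakes suffice without caps \cite{auer,cesa,filmus0}.

We treat the remaining scenarios together, under the name \emph{weak reinforcement}. Each round has $r$ inputs, and each input must be answered before the next one arrives. The adversary then says YES or NO, and NO counts as a mistake. In all but at most $\eta$ rounds, the answer must be YES exactly when all $r$ guesses agree with $f$. The case $r=1$, $\eta=0$ is the bandit scenario, the case $r=1$ is agnostic learning with weak reinforcement, and the case $\eta=0$ is $r$-delayed ambiguous reinforcement. For fixed $k$ and $r$, the mistake bounds in these three cases are $O(\optstd(F)+\eta)$ without caps \cite{auer,filmus,glt,gt24}.

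\subsection{Model of computation}\label{s:model}

We use the model of \cite[Section 1.6]{glt}. Inputs are real vectors and labels are real numbers. A codomain of size $k$ is taken to be $\{0,\dots,k-1\}$. Before each round, the learner selects a directed acyclic graph (DAG) as an arbitrary function of the earlier rounds. This one DAG computes all guesses of the round from the coordinates of its inputs. Its binary nodes add, subtract, multiply, or divide, and a cap of $a$ allows at most $a$ binary nodes. Unary nodes are free. The only unary functions that our learners need are $\lfloor x\rfloor$, $|x|$, and piecewise constant functions with finitely many pieces, while our lower bounds allow arbitrary unary functions.

Following \cite{glt}, we write $\capstd(F,a)$, $\capbs(F,a)$, $\capst(F,\eta,a)$, and $\capwe(F,\eta,a)$ for the best mistake bounds under cap $a$ in the standard, bandit, and two agnostic scenarios.

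\begin{definition}
Let $k\ge2$, $M,r\ge1$, $\eta\ge0$, and $b\ge a\ge0$ be integers. Consider all families $F$ with codomain of size $k$ and $\capstd(F,a)\le M$. Let $\Pst(M,\eta;a,b)$ be the supremum of $\capst(F,\eta,b)$ over these families. Let $\Pwe(M,\eta;a,b)$ be the corresponding supremum for weak reinforcement with $r$ inputs per round, $\eta$ lies, and cap $b$.
\end{definition}

We usually omit the arguments of $\Pst$ and $\Pwe$. Throughout the paper,
\[\ell=\log_2\frac{b+1}{a+1}\]
denotes the number of doublings from the old cap to the new one.

\subsection{Earlier work}

The closest earlier results are in \cite[Section 5.2]{glt}. For strong reinforcement, they give $(M+1)(\eta+1)-1$ mistakes with cap $a$, and $O(M+\eta\ln k)$ mistakes with cap $ak^{O(M+\eta\ln k)}$. For bandit feedback, they give Long's bound with cap $(k-1)^M(a+2)$, and there is a similar result for delays in which the base is $r(k-1)$. For agnostic learning with weak reinforcement, they give $O((k\ln k)M+k\eta)$ mistakes with cap $ak^{O((k\ln k)M+k\eta)}$. That paper proves no lower bounds for these conversions, and it asks in general terms for sharper inequalities between scenarios.

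Computation has also been traded against accuracy in other models. Attias, Hanneke, and Ramaswami \cite{ahr} relate regret to the total number of calls to an offline oracle. Blanc, Koch, Strassle, and Tan \cite{bkst} relate running time to mistakes in the standard scenario, under complexity assumptions. In PAC learning, Kearns and Li \cite{kl} gain a logarithmic factor in noise tolerance by running a learner many times, in the hope that one run sees no corrupted example. Hanneke, Livni, and Moran \cite{hlm} show that a family with two labels and $\optstd(F)=d$ can be learned in the standard scenario with $O(d)$ mistakes by majority votes of $O(2^d)$ members. Our upper bounds build on the last two ideas.

\subsection{Our results}

In Section~\ref{s:basic}, we give a general method for constructing families that are easy under a cap in the standard scenario and hard under a larger cap in the other scenarios. The resulting lower bounds need no complexity assumptions.

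In Section~\ref{s:strong}, we prove for all values of the parameters that
\[\Pst=\Theta\left(M+\eta+\frac{M\eta}{\ell+1}\right),\]
with absolute constants (Theorem~\ref{t:strong}). For example, if $a+1$ is multiplied by a fixed positive power of $M$, then each lie costs $\Theta(M/\log M)$ mistakes. The upper bound holds for every codomain, finite or not. We also show that the bound $(M+1)(\eta+1)-1$ of \cite{glt} is exact when $b\le 2a$.

In Section~\ref{s:weak}, we turn to weak reinforcement. If $Q=r(k-1)\ge2$, $b\ge ra$, and $\ell\le M$, we prove that
\[\Pwe=(\eta+1)\,Q^{M-\ell\pm O(r\log k+\log M)}\]
(Theorem~\ref{t:weak}). Thus the price of bandit feedback is exponential in $M$ under a cap, even with three labels, and each doubling divides it by about $k-1$. In particular, the increase in the cap that restores the uncapped bounds grows like $2^M$ for every fixed $k\ge3$. The base is $2$ rather than $k-1$, and the number of lies plays no role. We list some open problems in Section~\ref{s:conclusion}.

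\section{Basic results about operation caps}\label{s:basic}

We begin with three facts about the model. The first two are essentially Lemma 3.3 and Theorem 2.5 of \cite{glt}. We say that a DAG \emph{reads} a coordinate if there is a path from that coordinate to an output.

\begin{lem}\label{l:model}\leavevmode
\begin{enumerate}
\item A DAG with $r$ outputs and at most $b$ binary nodes reads at most $b+r$ coordinates.
\item If $\capstd(F,a)<\infty$, then every $f\in F$ can be computed with at most $a$ binary nodes.
\item Suppose that $f_1,\dots,f_s$ have codomain of size $k$ and can each be computed with at most $a$ binary nodes. If the $t^{\text{th}}$ guess of a round with $r$ inputs is a function of the values of $f_1,\dots,f_s$ on the first $t$ inputs, for each $t$, then $rs(a+1)-1$ binary nodes suffice for the round.
\end{enumerate}
\end{lem}

\begin{proof}
For the first part, delete all nodes with no path to an output. At most $r$ connected components remain, so the number of nodes exceeds the number of edges by at most $r$. If $n$ input nodes, $u$ unary nodes, and $b'$ binary nodes remain, then $n+u+b'\le u+2b'+r$.

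For the second part, run a learner with cap $a$ and a finite mistake bound against $f$, always presenting an input on which its DAG is wrong. This must stop, and then the DAG computes $f$.

For the third part, compute the $rs$ values with $rsa$ binary nodes, ordered by input. Send the $h^{\text{th}}$ value $y$ to $yk^{h}$ by a piecewise constant function, and form the partial sums with $rs-1$ additions. Each guess is a piecewise constant function of one partial sum.
\end{proof}

\begin{lem}\label{l:trivial}
Both $\Pst$ and $\Pwe$ are at least $M+\eta$.
\end{lem}

\begin{proof}
The family of all functions $\{1,\dots,M\}\to\{0,1\}$ can be learned with $M$ mistakes and cap $0$, by storing the known values in a piecewise constant function. In either scenario, the adversary can use only the input $i$ in round $i\le M$ and contradict the learner without lying. It can then contradict the learner $\eta$ more times.
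\end{proof}

In our other lower bounds, the input carries a separate hint for each state that a standard learner might be in. The standard learner decodes one hint per round, and a learner with cap $b$ can decode only about $2^\ell$ of them.

\begin{definition}
A \emph{state system of depth $M$} on a finite set $P$ is a finite set $\Sigma$ of states, where each state $u$ has a set $V_u\subseteq P$ and a rank in $\{0,\dots,M\}$. We require that some state has $V_u=P$, and that for each $p\in P$ some state of rank $0$ has $V_u=\{p\}$.

Let $Y=\{0,\dots,k-1\}$, and let $c:P\to Y$ be a coloring. A \emph{hint} for $u$ under $c$ is a pair $(y,\pi)$ with $y\in Y$ and $\pi:Y\to\Sigma$ such that the following holds. Whenever $z\ne y$ and $V_u\cap c^{-1}(z)$ is nonempty, this set is contained in $V_{\pi(z)}$, and $\pi(z)$ has lower rank than $u$. If such a hint exists, then the label $y$ is \emph{safe} for $u$ under $c$. The coloring is \emph{admissible} if every state has a safe label.
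\end{definition}

\begin{lem}\label{l:hints}
Fix a state system of depth $M$ on $P$ and a positive integer $n$. Suppose that for every set $U$ of at most $(b+r)/(a+1)$ states, there are admissible colorings $c_1,\dots,c_r$ such that
\begin{enumerate}
\item the label $0$ is safe for every $u\in U$ under every $c_t$, and
\item at most $n$ elements $p\in P$ have $c_1(p)=\dots=c_r(p)=0$.
\end{enumerate}
Then $\Pwe\ge(\eta+1)|P|/n-1$. If $r=1$ and the colorings use only the labels $0$ and $1$, then the same bound holds for $\Pst$.
\end{lem}

\begin{proof}
Assign distinct integer codes to the finitely many pairs $(y,\pi)$. Consider real vectors with one block of $a+1$ coordinates for each state. A block \emph{encodes} a pair if the floor of its sum is the code of that pair. Let $X$ be the set of vectors $x$ for which there is a coloring $c_x$ such that the block of every state $u$ encodes a hint for $u$ under $c_x$. This coloring is determined by $x$, since $c_x(p)$ is the only safe label for a state of rank $0$ with set $\{p\}$. Define $f_p(x)=c_x(p)$ and $F=\{f_p:p\in P\}$.

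First we show that $\capstd(F,a)\le M$. The learner starts in a state with set $P$. In state $u$, it sums the block of $u$ with $a$ additions, decodes $(y,\pi)$ with unary nodes, and guesses $y$. If the correct label is $z\ne y$, then it moves to $\pi(z)$. When the hidden function is $f_p$, the set of the current state always contains $p$, and each mistake lowers the rank. So there are at most $M$ mistakes.

Now consider a learner with cap $b$ and weak reinforcement, together with its DAG for some round. Let $U$ be the set of states whose block is read completely in at least one of the $r$ inputs. By Lemma~\ref{l:model}, we have $|U|\le(b+r)/(a+1)$. Take the colorings $c_1,\dots,c_r$ for $U$. For each $t$, choose $x_t\in X$ with coloring $c_t$ and integer block sums, so that the hints for the states in $U$ have label $0$.

Every block outside $U$ has an unread coordinate in the $t^{\text{th}}$ input. By changing only such coordinates, we turn $x_t$ into a vector $x'_t$ in which every block sum is the code of a pair with label $0$. Every such pair is a hint under the all-zero coloring. Hence $x'_t\in X$, and $f_p(x'_t)=0$ for all $p$.

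The DAG makes the same guesses on $(x_1,\dots,x_r)$ as on $(x'_1,\dots,x'_r)$. If some guess is nonzero, then the adversary presents the $x'_t$ and says NO, which is truthful for every $f_p$. Otherwise it presents the $x_t$ and says NO, which is a lie for at most $n$ values of $p$. After any number $T<(\eta+1)|P|/n$ of rounds, averaging gives a $p$ for which at most $\eta$ rounds were lies. Every round was a mistake, so the bound on $\Pwe$ follows.

For strong reinforcement, the adversary announces $0$ with $x'_1$ and announces $1$ with $x_1$. If $c_1$ uses only the labels $0$ and $1$, then the lies are the same as before.
\end{proof}

The standard learner in this proof does no arithmetic between rounds, so the lemma would remain true if updates were charged against the cap. Moreover, the adversary can avoid any finite set of inputs by adding the same small positive number to all coordinates of $x_t$ and $x'_t$. So the lemma also survives free comparisons of the input with finitely many fixed points, which are used in \cite[Theorem 3.1]{glt}.

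\section{Agnostic learning with strong reinforcement}\label{s:strong}

In this section, we determine $\Pst$ up to a constant factor. We start with the learning algorithm and then apply Lemma~\ref{l:hints} twice.

\subsection{Upper bounds}

The strategies of \cite{auer,glt} use weighted majority voting \cite{lw} among copies of a standard learner, and the copies multiply after each mistake. We keep the number of copies fixed. As in \cite{hmrst}, the copies differ only in which examples they are shown. We index them by the nonzero vectors of $\mathbb F_2^j$ and use the fact that fewer than $j$ sets of the form $\{v:u\cdot v=1\}$ cannot cover them. This set system is a standard example of the integrality gap for set cover \cite{vazirani}.

\begin{thm}\label{t:strongupper}
Let $F$ have any codomain $Y\subseteq\mathbb R$, and suppose that $\capstd(F,a)\le M$. For every integer $j\ge1$,
\[\capst\bigl(F,\eta,(2^j-1)(a+4)-4\bigr)\le\left(4\bigl(\sqrt M+\sqrt j\bigr)^2+1\right)\left(\left\lfloor\frac\eta j\right\rfloor+1\right).\]
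\end{thm}

\begin{proof}
Let $A$ be a standard learner with cap $a$ and at most $M$ mistakes. Put $\theta=\sqrt{j/M}$ and $T=4(\sqrt M+\sqrt j)^2$. For each nonzero $v\in\mathbb F_2^j$, we keep a list $\sigma_v$ of labeled inputs, which is empty at first. Copy $v$ predicts as $A$ would after the history $\sigma_v$, or predicts a fixed label if no member of $F$ is consistent with $\sigma_v$. Its weight is $e^{-\theta|\sigma_v|}$. If some label receives more than half of the total weight, then the learner guesses that label. Otherwise any guess will do.

Nothing changes after a correct guess. After a mistake on $x$ with announced label $y$, the copies that did not predict $y$ hold at least half of the weight. For uniformly random $u\in\mathbb F_2^j$, each of them has $u\cdot v=1$ with probability $1/2$. So there is a $u$ for which the copies that did not predict $y$ and have $u\cdot v=1$ hold at least a quarter of the weight. Choose such a $u$, and append $(x,y)$ to the lists of exactly those copies. Since $e^{-\theta}\le1/(1+\theta)$, the total weight is multiplied by at most
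\[1-\frac{1-e^{-\theta}}4\le\exp\left(-\frac{\theta}{4(1+\theta)}\right).\]

Suppose that there have been $m$ mistakes and fewer than $j$ lies. Some nonzero $v$ is orthogonal to all of the vectors $u$ chosen in rounds with a lie. Then $\sigma_v$ is consistent with the hidden function, and $A$ makes a mistake on each of its entries, so $|\sigma_v|\le M$. The initial total weight is less than $e^j$, and therefore
\[e^{-\theta M}\le\exp\left(j-\frac{m\theta}{4(1+\theta)}\right).\]
This gives $m\le4(1+\theta)(M+j/\theta)=T$. The learner empties all lists and starts again whenever it has made more than $T$ mistakes since the last start. Each restart accounts for at least $j$ lies, which proves the mistake bound.

It remains to count operations. Each copy uses $a$ binary nodes. To find the majority label, we use a weighted form of the Boyer--Moore vote \cite{bm}. Let the candidate $c$ and the margin $\mu$ be the label and the weight of the first copy. For each further copy, with label $y$ and weight $w$, compute $\Delta=y-c$. Then compute $\mu'=\mu+\varphi(\Delta)$, where $\varphi(0)=w$ and $\varphi=-w$ elsewhere. Replace $c$ by $c+\mathbf 1[\mu'<0]\cdot\Delta$ and $\mu$ by $|\mu'|$. This takes four binary nodes. At each stage, the weight processed so far consists of weight $\mu$ on $c$, together with pairs of equal weights on distinct labels. Thus a label with more than half of the weight must be the final candidate. The total is $(2^j-1)a+4(2^j-2)$ binary nodes.
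\end{proof}

Taking $j=\min(M,\eta+1)$ improves both the cap and the mistake bound of \cite[Theorem 5.6]{glt}.

\begin{cor}
If $\capstd(F,a)\le M$, then
\[\capst\bigl(F,\eta,2^{\min(M,\eta+1)}(a+4)\bigr)=O(M+\eta).\]
\end{cor}

\subsection{Lower bounds}

When the cap has not yet been doubled, the exact value follows at once from Lemma~\ref{l:hints}.

\begin{thm}
If $a\le b\le2a$, then $\Pst=(M+1)(\eta+1)-1$.
\end{thm}

\begin{proof}
The upper bound is \cite[Theorem 5.8]{glt}, which restarts the standard learner after every $M+1$ mistakes. For the lower bound, let $P=\{0,\dots,M\}$. The states are the sets $\{0,\dots,i\}$, with rank $i$, and the singletons, with rank $0$. Under any coloring, the color of the largest element of a state is safe for that state. Since $(b+1)/(a+1)<2$, we need only consider one state at a time. Give its largest element the color $0$ and all other elements of $P$ the color $1$. Then Lemma~\ref{l:hints} applies with $n=1$.
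\end{proof}

For larger caps, the adversary must make $0$ safe for many states at once. The rounding step that achieves this is the floating variable argument familiar from Beck and Fiala \cite{bf}.

\begin{thm}\label{t:stronglower}
Let $s=\lfloor2^\ell\rfloor$. If $L\ge1$ and $t\ge2$ are integers with $t\ln(eLs)\le M$, then
\[\Pst\ge\frac{L}{L+1}\,t(\eta+1)-1.\]
\end{thm}

\begin{proof}
Let $|P|=Lst$, and let the states be the nonempty subsets of $P$. The rank of $V$ is the number of applications of $\psi(m)=\lfloor(1-1/t)m\rfloor$ needed to bring $|V|$ down to $1$. After $\lceil t\ln(Ls)\rceil$ applications the value is at most $t$, and at most $t-1$ more are needed. So every rank is at most $t\ln(eLs)\le M$.

If at least $|V|/t$ elements of $V$ have color $y$, then every other color class in $V$ has at most $\psi(|V|)$ elements, so it is empty or has lower rank. Thus $y$ is safe for $V$. Since $t\ge2$, every coloring with the labels $0$ and $1$ is admissible.

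Given a set $U$ of at most $s$ states, consider the polytope of all $z\in[0,1]^P$ with $\sum_{p\in V}z_p\ge|V|/t$ for every $V\in U$. It contains the constant vector $1/t$, so it has a vertex $z$ with $\sum_pz_p\le Ls$. At a vertex, $|P|$ linearly independent constraints are tight, and at most $s$ of them come from $U$. Hence all but at most $s$ coordinates of $z$ are $0$ or $1$. The support $Z$ of $z$ therefore has $|Z|\le(L+1)s$, and $|Z\cap V|\ge|V|/t$ for every $V\in U$. Color $Z$ with $0$ and the rest of $P$ with $1$, and apply Lemma~\ref{l:hints} with $n=(L+1)s$.
\end{proof}

Combining the bounds gives our first main result.

\begin{thm}\label{t:strong}
For all values of the parameters,
\[\Pst=\Theta\left(M+\eta+\frac{M\eta}{\ell+1}\right),\]
where the constants are absolute. If $\ell$, $M/\ell$, and $\eta/\ell$ all tend to infinity, then
\[(\log_2e-o(1))\frac{M\eta}{\ell}\le\Pst\le(4+o(1))\frac{M\eta}\ell.\]
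\end{thm}

\begin{proof}
For the upper bounds, use Theorem~\ref{t:strongupper} with $j=\min(\eta+1,\max(1,\lfloor\ell\rfloor-2))$. The cap in that theorem is $a$ if $j=1$, and otherwise it is less than $2^{j+2}(a+1)\le b+1$. If $j=\eta+1$, then the mistake bound is $O(M+\eta)$. Otherwise $j\le\eta$ and $j=\Theta(\ell+1)$, and the bound is $O((M+j)\eta/j)$. In the limiting regime, it is $(4+o(1))M\eta/\ell$.

If $M<2(\ell+1)$, then the first lower bound follows from Lemma~\ref{l:trivial}. Otherwise, Theorem~\ref{t:stronglower} with $L=1$ and $t=\lfloor M/(\ell+1)\rfloor$ gives $\Pst\ge\eta t/2\ge M\eta/(4(\ell+1))$, which we combine with Lemma~\ref{l:trivial}. In the limiting regime, take $L=\lceil\ell\rceil$ and $t=\lfloor M/\ln(eLs)\rfloor=(1-o(1))M/(\ell\ln2)$.
\end{proof}

\section{Learning with weak reinforcement}\label{s:weak}

In this section, we bound $\Pwe$. Put $Q=r(k-1)$. An answer of NO leaves $Q$ possibilities for a wrong guess and its correction, so following all of them through $M$ mistakes produces $Q^M$ copies of a standard learner. We show that about $2^M$ members of $F$ can do the work of these copies, and then we show that this is optimal.

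\subsection{Upper bounds}

We use three known results.
\begin{enumerate}
\item[(A)] \emph{Generalized Sauer lemma} \cite{hl}. Let $H\subseteq Y^D$ with $|Y|=k$. Call a set of coordinates \emph{N-shattered} if two labels can be assigned to each of them so that every combination of these labels occurs in $H$. If no set of more than $n$ coordinates is N-shattered, then $|H|\le\sum_{i\le n}\binom Dik^{2i}$.
\item[(B)] \emph{Approximation by samples} (see \cite{lls}). For a finitely supported probability distribution and a set system of VC dimension at most $D$, where $D\ge1$, there is a list of $O(D/\varepsilon^2)$ points in which the frequency of every set is within $\varepsilon$ of its probability.
\item[(C)] \emph{Minimax for Littlestone games} \cite{hlm}. Suppose that the rows of a possibly infinite $0/1$ matrix, viewed as functions on the columns, form a family with finite $\optstd$. Then $\inf_\mu\sup_\nu$ and $\sup_\nu\inf_\mu$ of the expected entry are equal, where $\mu$ and $\nu$ range over the finitely supported distributions on the rows and the columns respectively.
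\end{enumerate}

For a family $G$, write $G_{x,y}=\{f\in G:f(x)=y\}$.

\begin{lem}\label{l:dims}
Let $G$ have codomain of size $k$ and $\optstd(G)\le d$. Then the sets $G_{x,y}$ form a set system on $G$ of VC dimension $O(k^22^d\ln k)$. Moreover, the family of functions $(x,y)\mapsto\mathbf 1[f(x)=y]$ with $f\in G$ has finite $\optstd$.
\end{lem}

\begin{proof}
Suppose that the sets $G_{x,y}$ shatter $\{f_1,\dots,f_D\}$, and let $H$ be the set of vectors $(f_1(x),\dots,f_D(x))$. Then $2^D\le k|H|$. Let $n=k^22^d$. If $n$ coordinates were N-shattered, then $2^{d+1}$ of them would be assigned the same two labels. The adversary could split the corresponding functions in half $d+1$ times, forcing $d+1$ mistakes. This is impossible. So if $D=tn$ with $t\ge1$, then (A) gives $2^{tn}\le k(etk^2)^n$. Hence $2^t\le etk^3$ and $t=O(\ln k)$.

For the second claim, take a bandit learner for $G$ with a finite mistake bound \cite{auer}. On the input $(x,y)$, predict $1$ exactly when that learner would guess $y$ on $x$. Whenever this prediction is wrong, so is the guess of the bandit learner. We let it play only those rounds, so their number is bounded.
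\end{proof}

The next theorem extends the sparse majority votes of \cite{hlm} to bandit feedback with lies. We follow \cite{hlm} in combining minimax with sampling, and the weights are in the style of \cite{glt,long}. Braverman et al.\ \cite{blmmn} also combine minimax with weighted splitting under bandit feedback, in their work on randomized equivalence queries for finite families and restricted adversaries.

\begin{thm}\label{t:vote}
Let $G$ be a nonempty family with codomain of size $k$ and $\optstd(G)\le d$, and let $0<\delta\le1/10$. Under weak reinforcement with one input per round and $\eta$ lies, the learner can choose before each round a list of $O(\delta^{-2}k^42^d\ln k)$ members of $G$ with the following guarantee. If every guess agrees with at least a $1/k$ fraction of the current list, then the number of mistakes is at most
\[\frac{k}{1-8\delta}\left(d\ln\frac k\delta+\eta\ln\frac1\delta\right).\]
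\end{thm}

\begin{proof}
For nonempty $V\subseteq G$, let $\kappa(V)=(k/\delta)^{\optstd(V)}$, and let $\kappa(\emptyset)=0$. Say that a nonempty $V$ \emph{supports} $(x,y)$ if $\kappa(V_{x,y})=\kappa(V)$. Otherwise $\kappa(V_{x,y})\le(\delta/k)\kappa(V)$. For each $x$, the set $V$ supports at most one pair $(x,y)$, since with two the adversary could force $\optstd(V)+1$ mistakes.

Let $\omega(f)=\delta^{h}$, where $h$ is the number of past rounds in which the adversary said NO to a guess that agreed with $f$. A \emph{cover} is a finite list of sets $V^i\subseteq G$ with weights $w_i\ge0$ such that $\sum_{i:f\in V^i}w_i\ge\omega(f)$ for all $f\in G$. Its \emph{cost} is $\sum_iw_i\kappa(V^i)$. Let $\Phi$ be the infimum of the costs of all covers. Initially $\Phi\le(k/\delta)^d$. At all times $\Phi\ge\sup_f\omega(f)>0$, so $\Phi\ge\delta^\eta$ as long as there are at most $\eta$ lies. An answer of YES does not change $\Phi$. It therefore suffices to choose the list so that an answer of NO multiplies $\Phi$ by at most $1-(1-8\delta)/k$.

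Fix a cover of cost $\Phi_0\le(1+\delta/k)\Phi$. Call $(x,y)$ \emph{light} if the sets that support it contribute less than $(1-5\delta)\Phi_0/k$ to the cost. For a light pair,
\begin{equation}\label{e:light}
\sum_iw_i\kappa(V^i_{x,y})\le\frac{1-5\delta}k\Phi_0+\frac\delta k\Phi_0\le\frac{1-3\delta}k\Phi.
\end{equation}
We look for a list in which less than a $1/k$ fraction of the members agree with any given light pair. If there are no light pairs, then any single member of $G$ will do.

Let $\nu$ be a finitely supported distribution on light pairs, and let
\[\alpha=\inf_{f\in G}\nu\{(x,y):f(x)=y\}.\]
If $\alpha>0$, then the sets $V^i_{x,y}$ with weights $w_i\nu(x,y)/\alpha$ form a cover. By \eqref{e:light}, its cost is at most $(1-3\delta)\Phi/(k\alpha)$. No cover costs less than $\Phi$, so $\alpha\le(1-3\delta)/k$.

This holds for every $\nu$. By Lemma~\ref{l:dims} and (C), there is a finitely supported distribution $\mu$ on $G$ with $\mu(G_{x,y})\le(1-2\delta)/k$ for every light pair. Now Lemma~\ref{l:dims} and (B), with $\varepsilon=\delta/k$, give a list of the stated length in which every light pair has frequency at most $(1-\delta)/k$.

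Suppose that the learner guesses $y$ on $x$ and the adversary says NO. By the choice of the list, $(x,y)$ is not light. Replace each $V^i$ that supports $(x,y)$ by $V^i_{x,y}$ with weight $\delta w_i$ and by the sets $V^i_{x,z}$, $z\ne y$, with weight $w_i$. The result is a cover for the new $\omega$. The contribution of each replaced set to the cost is multiplied by at most $\delta+(k-1)\delta/k\le2\delta$. So the new value of $\Phi$ is at most
\[\left(1-\frac{(1-2\delta)(1-5\delta)}k\right)\left(1+\frac\delta k\right)\Phi\le\left(1-\frac{1-8\delta}k\right)\Phi.\qedhere\]
\end{proof}

As a result, the mistake bounds of \cite[Theorems 5.4 and 5.7]{glt} hold with a cap whose exponential part is $2^M$ and which does not depend on $\eta$.

\begin{cor}\label{c:vote}
There is an absolute constant $C$ such that the following holds. If $F$ has codomain of size $k$, $\capstd(F,a)\le M$, and $b+1\ge Ck^52^M(a+1)$, then
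\[\capbs(F,b)\le(1+o(1))(k\ln k)M,\]
where the $o(1)$ is with respect to $k$, and
\[\capwe(F,\eta,b)=O((k\ln k)M+k\eta).\]
\end{cor}

\begin{proof}
Use Theorem~\ref{t:vote} with $\delta=\min(1/10,1/\ln k)$ for the first bound and $\delta=1/10$ for the second. Choose $C\ge1$ so that, for these values of $\delta$, the lists in that theorem have length at most $Ck^52^d$ for all $k$ and $d$. Take $d=M$ and guess the most common label in the list. By Lemma~\ref{l:model}, this respects the cap.
\end{proof}

We keep this constant $C$. Under a smaller cap, the learner searches through the possibilities for the first few mistakes one at a time, and it uses voting for the rest.

\begin{thm}\label{t:weakupper}
Let $Q\ge2$ and $K=k^r$, and let $d$ be an integer with $0\le d\le M$. Suppose that $b+1\ge CrK^52^d(a+1)$, or that $d=0$ and $b\ge ra$. Then
\[\Pwe\le(\eta+1)\,Q^{M-d}\bigl(5Kd\ln(10K)+2\bigr).\]
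\end{thm}

\begin{proof}
Let $A$ be a standard learner for $F$ with cap $a$ and at most $M$ mistakes, and put $T=5Kd\ln(10K)$. We first show that any nonempty $G\subseteq F$ with $\optstd(G)\le d$ can be learned with cap $b$ and at most $T$ mistakes when there are no lies. If $d=0$, then $G$ has one member, which we evaluate $r$ times.

Otherwise, let $\cartr(G)$ be the family of maps $(x_1,\dots,x_r)\mapsto(f(x_1),\dots,f(x_r))$ with $f\in G$. Its codomain has size $K$. Also $\optstd(\cartr(G))\le d$, since we can apply a standard learner for $G$ to each coordinate and show it one wrong coordinate after each mistake. Use Theorem~\ref{t:vote} for $\cartr(G)$ with $\delta=1/10$. On each input, guess the most common label among the members of the list that agree with all earlier guesses of the round. The final tuple of guesses agrees with at least a $1/K$ fraction of the list, so there are at most $T$ mistakes. Lemma~\ref{l:model} shows that cap $b$ suffices.

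To learn $F$, keep a pool of histories for $A$, which at first contains only the empty history. Repeatedly take a history $\sigma$ from the pool and process it as follows.

If $|\sigma|<M-d$, then answer every input as $A$ would after $\sigma$, using $ra\le b$ binary nodes per round, until the adversary says NO. Let $x_1,\dots,x_r$ be the inputs of that round and $y_1,\dots,y_r$ the guesses. Replace $\sigma$ by its $Q$ extensions by a pair $(x_t,z)$ with $z\ne y_t$, omitting those that are inconsistent with $F$.

If $|\sigma|=M-d$, then let $G$ be the set of members of $F$ consistent with $\sigma$. Since $A$ makes a mistake on every entry of $\sigma$, we have $\optstd(G)\le d$. Run the learner for $G$, and discard $\sigma$ once it makes more than $T$ mistakes.

If the pool becomes empty, then start a new run. Each run processes at most $Q^{M-d}$ histories of each of the two kinds, so it has at most $Q^{M-d}(T+2)$ mistakes. In a run without lies, the pool always contains a history consistent with the hidden function. Hence there are at most $\eta+1$ runs.
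\end{proof}

\subsection{Lower bounds}

Next we construct a state system with two kinds of states. At first, each mistake of the standard learner divides the set of candidates by about $Q$. Once about $2^\ell$ candidates remain, each mistake only halves it. This leaves room for about $2^\ell Q^{M-\ell}$ candidates, of which a learner with weak reinforcement can rule out only about $2^\ell$ per round.

\begin{thm}\label{t:weaklower}
Let $Q\ge2$ and $s=\lceil r2^\ell\rceil$. Let $n$ be the least power of $2$ with $n\ge144sQM^2$, and let $i=M-1-\log_2n$. If $i\ge1$, then
\[\Pwe\ge\frac{(\eta+1)Q^i}8-1.\]
\end{thm}

\begin{proof}
Let $|P|=nQ^i/8$, $L=n^3$, and $\Gamma=\{1,\dots,r\}\times\{1,\dots,k-1\}$, so that $|\Gamma|=Q$. We claim that there are maps $g_1,\dots,g_L:P\to\Gamma$ with two properties.
\begin{enumerate}
\item[(i)] For distinct $m_1,\dots,m_i$ and any $\gamma_1,\dots,\gamma_i\in\Gamma$, at most $n$ elements $p$ have $g_{m_h}(p)=\gamma_h$ for all $h$.
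\item[(ii)] For $p\ne p'$, at most $(1/Q+1/n)L$ indices $m$ have $g_m(p)=g_m(p')$.
\end{enumerate}
Choose all values independently and uniformly. Since $M\le\sqrt n/12$ and $\log_2n\le\sqrt n$, we have $i\log_2(LQ)\le3M\log_2n+MQ\le n/2$. Thus $|P|\le(LQ)^i\le2^{n/2}$. Property (i) fails with probability at most
\[(LQ)^i\binom{|P|}nQ^{-in}\le2^{n/2}(e/8)^n\le2^{-n/2}.\]
By Hoeffding's inequality, (ii) fails with probability at most $|P|^2e^{-2L/n^2}\le2^ne^{-2n}$. The sum is less than $1$, which proves the claim.

Now we define the states. A \emph{small state} is a nonempty set $V\subseteq P$ with $|V|\le n$. Its rank is $\lceil(1+1/M)\log_2|V|\rceil$, which is at most $\log_2n+1$ because $\log_2n\le M$. Put $\theta=2^{-M/(M+1)}$. A nonempty subset of $V$ with at most $\theta|V|$ elements has lower rank than $V$, and
\[\theta-\frac1Q\ge\theta-\frac12\ge\frac{\ln2}{2(M+1)}\ge\frac1{6M}.\]
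A \emph{large state} is a set of $h<i$ equations $g_m(p)=\gamma$ with distinct indices $m$. Its set consists of the solutions $p\in P$, and its rank is $M-h\ge\log_2n+2$. So every small state has lower rank than every large state. The state with no equations has set $P$, and singletons have rank $0$, so we have a state system of depth $M$.

Given an index $m$ and a set $Z\subseteq P$ with $|Z|\le n$, define colorings $c_1,\dots,c_r$ by
\[c_t(p)=\begin{cases}z&\text{if }p\notin Z\text{ and }g_m(p)=(t,z),\\0&\text{otherwise.}\end{cases}\]
The elements with color $0$ in all $r$ colorings are exactly those of $Z$.

We check that each $c_t$ is admissible. For a small state, a most common color is safe, since every other color class contains at most half of the state. For a large state $u$ that does not use the index $m$, the label $0$ is safe. Indeed, the elements of $V_u$ with color $z\ne0$ satisfy the further equation $g_m(p)=(t,z)$. So they lie in the set of a large state of lower rank or, by (i), in a small state. Finally, if a large state $u$ uses the index $m$, then $c_t$ takes a single value $y$ on $V_u\setminus Z$, where $y$ is arbitrary if this set is empty. The label $y$ is safe, since the other color classes in $V_u$ lie in $Z$.

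Let $U$ be a set of at most $(b+r)/(a+1)\le s$ states, and choose $m$ uniformly at random. The probability that some large state in $U$ uses $m$ is at most $sM/L<1/2$. For a small state $V$, let $N_\gamma=|V\cap g_m^{-1}(\gamma)|$. By (ii),
\[\mathbb E\sum_{\gamma\in\Gamma}\left(N_\gamma-\frac{|V|}Q\right)^2=\mathbb E\sum_{\gamma\in\Gamma}N_\gamma^2-\frac{|V|^2}Q\le|V|+\frac{|V|^2}n\le2|V|.\]
Call $V$ \emph{unbalanced} if $N_\gamma>\theta|V|$ for some $\gamma$. In that case the sum on the left is at least $|V|^2/(36M^2)$, so $V$ is unbalanced with probability at most $72M^2/|V|$. Let $Z$ be the union of the unbalanced small states in $U$. Then $\mathbb E|Z|\le72sM^2\le n/2$, so $|Z|>n$ with probability at most $1/2$.

We can therefore fix $m$ so that $|Z|\le n$ and no large state in $U$ uses $m$. Under the resulting colorings, $0$ is safe for the large states in $U$, as shown above. It is safe for the unbalanced small states in $U$, since they have no other color. It is safe for each remaining small state $V\in U$, since every nonzero color class in $V$ has at most $\theta|V|$ elements. Lemma~\ref{l:hints} completes the proof.
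\end{proof}

Our second main result follows from the last two theorems.

\begin{thm}\label{t:weak}
If $Q=r(k-1)\ge2$, $b\ge ra$, and $\ell\le M$, then
\[\left|\log_Q\frac{\Pwe}{\eta+1}-(M-\ell)\right|=O(r\log k+\log M),\]
where the constant is absolute.
\end{thm}

\begin{proof}
For the upper bound, use Theorem~\ref{t:weakupper} with $d=\max(0,\lfloor\ell-\log_2(CrK^5)\rfloor)$. Then $d\le M$ and $d\ge\ell-O(r\log k)$. Since $Q\ge2$, the factor $5Kd\ln(10K)+2$ is $Q^{O(r\log k+\log M)}$.

For the lower bound, the integer $i$ of Theorem~\ref{t:weaklower} satisfies $i\ge M-\ell-O(\log(Mkr))$. We have $\Pwe\ge(\eta+1)Q^{i-4}$, by that theorem if $i\ge4$ and by Lemma~\ref{l:trivial} otherwise.
\end{proof}

Together with Corollary~\ref{c:vote}, this locates the cap at which bandit feedback becomes affordable.

\begin{cor}
Fix $k\ge3$, and consider the families $F$ with codomain of size $k$ and $\capstd(F,a)\le M$. A ratio $(b+1)/(a+1)$ of order $2^M$ is enough to guarantee $\capbs(F,b)=O(M)$ for all of them. A ratio of at least $2^M/M^{O(1)}$ is needed to guarantee $\capbs(F,b)\le M^{O(1)}$ for all of them.
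\end{cor}

\section{Conclusion}\label{s:conclusion}

In the worst case, $\ell$ doublings of the cap divide the cost of a lie by about $\ell$, and they divide the cost of weak reinforcement by about $(r(k-1))^\ell$. For fixed $k$ and $r$, both effects continue until $\ell$ is of order $M$. Two quantitative gaps remain.

\begin{problem}
In the limiting regime of Theorem~\ref{t:strong}, does $\ell\,\Pst/(M\eta)$ converge? If so, where in $[\log_2e,4]$ is the limit?
\end{problem}

\begin{problem}
For fixed $k$ and $r$, Theorem~\ref{t:weak} determines $\Pwe$ up to a factor polynomial in $M$. Determine it up to a constant factor.
\end{problem}

The families in our lower bounds have inputs with a very large number of coordinates. The proofs also rely on the learner being deterministic, and on its DAG being fixed before the inputs of the round arrive.

\begin{problem}
What are the corresponding tradeoffs when the dimension of the input is polynomial in $M$ and $a$?
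\end{problem}

Finally, Theorem~\ref{t:strongupper} uses the standard learner as a black box. Theorem~\ref{t:vote} does not, since it depends on the freedom in Section~\ref{s:model} to select the next DAG at no cost.

\begin{problem}
For fixed $k\ge4$, does a ratio of order $2^M$ still suffice for $O(M)$ mistakes with bandit feedback if the arithmetic used to select each DAG also counts toward the cap?
\end{problem}

\end{document}
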